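# Doubly Exponential Gradient Peaks of Muon on Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Tan showed that Muon with finitely many Newton–Schulz iterations drives the gradient to zero, although sparse gradient peaks can prevent any pointwise polynomial rate. Their peaks are bumps in a nonconvex objective. We ask whether the algorithm can create peaks on a convex objective, where stable gradient descent never increases the gradient norm. It can. At every fixed depth and for all large $n$, there is a smooth strongly convex objective on $n\times n$ matrices on which Muon multiplies the gradient norm by $\exp(\exp(\Omega(n)))$. This happens with exact gradients and arbitrarily small steps, while the loss decreases at every iteration. Conversely, in the convergent fixed-step regime, no convex objective permits a factor above $\exp(\exp(O(n^2)))$. At a suitable depth of order $\log n$, our two top exponents agree up to a factor $\log n$. Finally, we show that under convexity all the density-one rates of Li and Tan hold pointwise, including under persistent bounded-variance noise.

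## 1 Introduction

Muon [JJB+24] divides a momentum matrix by its Frobenius norm and applies a few quintic Newton–Schulz (NS) iterations to the result. Li and Tan [LT26] proved last-iterate gradient convergence for this update on smooth, lower-bounded objectives. Their rates allow a set of exceptional iterations of density zero. They also showed that some such set is unavoidable, by placing widely separated bumps in the derivative of a scalar objective.

In that example the peaks come from the objective, which leaves a question about the algorithm itself:

> *Can Muon produce gradient peaks on a convex objective, with exact gradients and arbitrarily small steps? If so, how tall can they be, and do they obstruct pointwise rates?*

The usual models of Muon suggest that it cannot. On a convex objective, gradient flow never increases the Frobenius norm of the gradient, and the exact-polar flow never increases its nuclear norm. Finite NS is often viewed as lying between these two updates. We show that it behaves unlike either once the gradient can have three nonzero singular values.

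**Contributions.**

- **Peaks under strong convexity.** Muon can amplify the gradient by a factor doubly exponential in the matrix width (Theorem 4.1). Three columns already allow growth exponential in the number of rows. With two columns, the amplification of the limiting flow is bounded independently of the number of rows (Proposition 4.2).
- **A doubly exponential ceiling.** In the fixed-step regime of [LT26], the amplification on convex objectives is bounded in terms of dimension and depth alone (Theorem 5.1).
- **Pointwise rates.** Under convexity, the deterministic and stochastic rates of [LT26] hold without exceptional iterations (Theorem 6.1). A minimizer need not exist.

Table 1 compares the worst-case amplification factors.

**Table 1.** Largest ratio of a later gradient norm to the initial one on smooth convex objectives, for $m\ge n$ and fixed NS depth.

| Method | Shape | Amplification | Source |
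|---|---|---|---|
| Gradient flow | any | $1$ | classical |
| Exact-polar flow | $m\times n$ | at most $\sqrt n$ | Section 3.2 |
| Finite-NS flow | $m\times2$ | $O(1)$ | this work |
| Practical Muon | $m\times3$ | at least $e^{\Omega(m)}$ | this work |
| Practical Muon | $n\times n$ | between $e^{e^{\Omega(n)}}$ and $e^{e^{O(n^2)}}$ | this work |

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4–6 present the three results with proof sketches. The appendices contain the full proofs.

## 2 Related Work

**Pointwise and density-one rates.** The closest work is [LT26], whose parameter regimes, map estimates and Lyapunov function we use. Vernimmen and Glineur [VG26] separate pointwise from density-one guarantees for nonadaptive linear-span methods on convex objectives. Muon is outside that class.

**Potentials for Muon.** Lyapunov and regret analyses are available when the update map is the (sub)gradient of a potential. This covers the exact polar factor [CLL25], regularized versions of it [MMS26], and NS with a normalization constant fixed in advance [LTs26]. Normalizing by the current Frobenius norm destroys this structure.

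**Muon on convex objectives.** Constant-step behavior on quadratics is studied in [GMB26, JGM26], stochastic error bounds in [DDJ26], and nonconvergence on nonsmooth convex functions in [PKC+26]. Our peaks occur in smooth, noiseless runs with decreasing loss. We know of no earlier bounds on their height.

**Integrability and convex geometry.** A nonvanishing one-form in two variables has a local integrating factor, while one in three variables generally does not. This distinction is classical in thermodynamics [Car09] and demand theory [Sam50], and it underlies our three-column threshold. Building convex examples by interpolating prescribed data follows [THG17, BP22]. Our packing bound is related in spirit to dimension-dependent length bounds for descent curves [MP91].

## 3 Preliminaries

### 3.1 Problem Setup and Muon Update

We work on $\mathbb R^{m\times n}$ with the Frobenius inner product and norm. We take $m\ge n$ and write $d=mn$.

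**Assumption 3.1.** $F$ is convex and bounded below, and $\nabla F$ is $L$-Lipschitz.

With $g_t=\nabla F(W_t)$, $G_t=g_t+\zeta_t$ and deterministic $W_1,M_0$, Muon iterates
$$M_t=\beta_tM_{t-1}+(1-\beta_t)G_t,\qquad N_t=\theta_tM_t+(1-\theta_t)G_t,$$
$$D_t=\Phi_\varepsilon(N_t),\qquad W_{t+1}=W_t-\eta_tD_t.$$
The map $\Phi_\varepsilon$ applies $\varphi_J=P^{\circ J}$ to the singular values of $N/(\|N\|+\varepsilon)$, where
$$P(s)=as+bs^3+cs^5,\qquad (a,b,c)=(3.4445,-4.7750,2.0315),$$
and $\Phi_0(0)=0$. Let $\ell_J$ and $u_J$ be the infimum and supremum of $\varphi_J(s)/s$ on $(0,1]$. Put $e_t=M_t-g_t$ and $r_t=N_t-g_t$.

We consider the two regimes of [LT26].

**(D)** Gradients are exact and $\varepsilon>0$. The parameters $\beta\in[0,1)$, $\theta\in[0,1]$ and $\eta$ are constant, with $0<\eta\le\varepsilon(1-\beta)/(4Lu_J)$.

**(S)** The noise is adapted to a filtration, with $\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\|\zeta_t\|^2\mid\mathcal F_{t-1}]\le\sigma^2$. We allow $\varepsilon\ge0$, take $\theta_t\equiv1$ or $\theta_t\equiv\beta_t$, and set
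$$\eta_t=\eta_0t^{-p},\qquad\beta_t=1-\alpha_0t^{-q},\qquad \tfrac34<p<1,\qquad2(1-p)<q<2p-1,$$
where $\eta_0>0$ and $0<\alpha_0\le1$.

In (D), $\sum_t(\|g_t\|^2+\|e_t\|^2)<\infty$ [LT26, Theorem 4.2]. In (S), define
$$\nu=(1-p)/2\ \text{ if }\varepsilon>0,\qquad\nu=1-p\ \text{ if }\varepsilon=0.\tag{3.1}$$
Almost surely, the set $\{t:\|g_t\|>\delta t^{-\nu}\}$ has density zero for every $\delta>0$ [LT26, Theorem 6.3].

### 3.2 Properties of the Finite Newton–Schulz Map

Set $\chi=\ell_J/u_J$ and $\kappa=\varepsilon/u_J$. For $R=\|N\|>0$ and $D=\Phi_\varepsilon(N)$, [LT26, Lemma 3.2] gives
$$\frac{\ell_JR}{R+\varepsilon}\le\|D\|\le\frac{u_JR}{R+\varepsilon},\qquad\langle N,D\rangle\ge\chi R\|D\|,\qquad\langle N,D\rangle\ge\kappa\|D\|^2.\tag{3.2}$$
Evaluating $P$ at its critical points and endpoints shows that it maps $[0,5/4]$ into itself, as noted in [JGM26]. On this interval $0.63s\le P(s)\le as$. Hence $6^{-J}\le\chi\le1$.

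The small-step limit of the noiseless algorithm is the *Muon flow* $\dot W=-\Phi_\varepsilon(g)$, where $g=\nabla F(W)$. Convexity gives $\langle\dot g,\dot W\rangle\ge0$ almost everywhere, that is,
$$\langle\dot g,\Phi_\varepsilon(g)\rangle\le0.\tag{3.3}$$
If the update map is the (sub)gradient of a potential, (3.3) makes that potential nonincreasing. For the polar factor the potential is the nuclear norm, which gives the bound $\sqrt n$ in Table 1.

## 4 Gradient Peaks on Convex Objectives

**Theorem 4.1 (Doubly exponential peaks).** *There are absolute constants $c_0,C_0>0$ with the following property. Fix $J\ge1$, $\varepsilon\ge0$, $\beta\in[0,1)$ and $\theta\in[0,1]$, and let $n\ge C_0a^{2J}$. There exist a strongly convex $F$ with Lipschitz gradient and a point $W_1$ such that, for every sufficiently small constant $\eta$, Muon with exact gradients and $M_0=0$ reaches an iteration $t$ with*
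$$F(W_1)>F(W_2)>\dots>F(W_t),\qquad\|g_t\|\ge\exp\!\big(\exp(c_0a^{2J}n)\big)\,\|g_1\|>0.$$
*For $n=3$ and all sufficiently large $m$, the same statement holds with the factor $e^{c_Jm}$, where $c_J>0$ depends only on $J$. The Muon flow also attains both factors.*

For $\varepsilon>0$ and small $\eta$, these runs belong to regime (D), so their gradients eventually tend to zero. The theorem is a worst-case statement, and its objectives are necessarily very ill-conditioned. Indeed, along any run with decreasing loss, the squared amplification is at most the condition number.

For the flow, three columns cannot be reduced to two.

**Proposition 4.2 (Two columns).** *Suppose Assumption 3.1 holds and $n\le2$. On any time interval where its gradient is nonzero, the Muon flow satisfies $\|g(t)\|\le\chi^{-1/2}\|g(s)\|$ for $s\le t$.*

### 4.1 Proof Sketch: Spectral Loops and Rotating Frames

We design the curve of gradients first and recover the objective afterwards.

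**Lemma 4.3 (Realizing a gradient curve).** *Let $\Gamma:[0,s_*]\to\mathbb R^{m\times n}\setminus\{0\}$ be Lipschitz, and suppose that for some $\mu>0$,*
$$\langle\Gamma(s)-\Gamma(s'),\Phi_0(\Gamma(s))\rangle\ge\mu(s'-s)\qquad(s<s').\tag{4.1}$$
*Fix $\varepsilon,\beta,\theta$ as in Theorem 4.1. Then some strongly convex $F$ with Lipschitz gradient has a Muon flow whose gradient traces a positive multiple of $\Gamma$. Start Muon at the same point with $M_0=0$. For small $\eta$, it strictly decreases $F$ up to an iteration $t(\eta)$ such that*
$$\|g_{t(\eta)}\|/\|g_1\|\longrightarrow\|\Gamma(s_*)\|/\|\Gamma(0)\|\qquad(\eta\downarrow0).$$

For nearby parameters, (4.1) is a strict form of (3.3). With three singular values, the normalized spectrum can traverse a loop that obeys this constraint and returns with a larger norm. Repeating the loop gives exponential growth.

For distant parameters, it suffices that $\langle\Gamma(s'),\Phi_0(\Gamma(s))\rangle\le0$. We arrange this by rotating the singular vectors. Using orthogonal directions allows a number of loops linear in the dimension.

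The second exponential comes from the fact that NS can reverse the sign of a matrix entry. Keeping such an entry in a fixed position adds a negative term to every one of these inner products. Nearly orthogonal directions then suffice, and there are exponentially many of them. Appendix A gives the details.

## 5 Peak Heights in the Deterministic Setting

Define
$$K=24/\chi,\qquad H=\lfloor(1+48/\chi)^d\rfloor+1.$$

**Theorem 5.1 (Uniform bound on peaks).** *Under Assumption 3.1, every run in regime (D) satisfies*
$$\|g_t\|\le K^H\big(\|g_s\|+\|e_s\|\big)\qquad(1\le s\le t).$$

Let $\mathcal A_J(n)$ be the supremum of $\|g_t\|/\|g_1\|$ over all $t$ and all such runs on $n\times n$ matrices with $M_0=0$ and $g_1\ne0$. In these runs $e_1=-\beta g_1$, so $\mathcal A_J(n)\le2K^H$. Together with $\chi\ge6^{-J}$ and Theorem 4.1, this gives the following.

**Corollary 5.2 (Worst-case amplification).** *There is an absolute constant $C_1$ such that, for $n\ge C_0a^{2J}$,*
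$$c_0a^{2J}n\le\log\log\mathcal A_J(n)\le C_1Jn^2.$$
*For the largest $J$ with $C_0a^{2J}\le n$, the middle quantity is $\Omega(n^2)$ and $O(n^2\log n)$.*

Thus the growth is doubly exponential at every fixed depth. We do not determine where its top exponent lies between $n$ and $n^2$ in that case.

### 5.1 Proof Sketch: Packing the Approach Directions

Suppose the gradient climbs through many geometrically spaced levels before a peak at $Z$. After its last visit to a level $\gamma$, the run decreases $F$ by an amount of order at least $\gamma$ per unit length. Convexity then forces the rescaled displacements from $Z$ to these last-visit points to be well separated.

**Lemma 5.3 (Packing).** *Let $F$ be convex and differentiable on $\mathbb R^d$. Let $\Lambda_1\ge\dots\ge\Lambda_H>0$ and $\gamma_j=K^{j-1}\gamma_1>0$. There are no points $Z,X_1,\dots,X_H$ satisfying, for every $j$,*
$$\|X_j-Z\|\le\Lambda_j,\qquad\|\nabla F(X_j)\|\le\gamma_j,\qquad F(X_j)-F(Z)\ge\frac{\chi}{12}\gamma_j\Lambda_j.\tag{5.1}$$

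Appendix B proves the lemma and verifies (5.1) in the presence of momentum.

## 6 Pointwise Rates under Convexity

**Theorem 6.1 (No exceptional iterations).** *Suppose Assumption 3.1 holds. In regime (D), $\|g_t\|=o(t^{-1/2})$. In regime (S), $\|g_t\|=o(t^{-\nu})$ almost surely, with $\nu$ as in (3.1).*

The sparse-peak obstruction of [LT26, Proposition 6.1] therefore requires nonconvexity.

### 6.1 Proof Sketch: Noise Control on Every Window

The density-one rate supplies an iteration with a small gradient in every late interval $[t/2,t]$. A bound on peak heights carries that smallness forward to time $t$.

With noise, individual steps can go uphill. We show that these steps account for a vanishing fraction of the path length, simultaneously in all windows that contain a substantial climb. Lemma 5.3 then applies as before. The proof is in Appendix C.

## Appendix A. Proofs for Section 4: Gradient Peaks

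### A.1 Proof of Lemma 4.3

We use the following extension theorem [AM17]; see [THG17] for finite sets. Suppose values $f$ and vectors $g$ on a subset of a Euclidean space satisfy, for some $L>0$ and all $X,Y$ in that subset,
$$f(X)-f(Y)-\langle g(Y),X-Y\rangle\ge\frac1{2L}\|g(X)-g(Y)\|^2.$$
Then they are the values and gradients of a globally defined convex function with Lipschitz gradient.

*Part I: the stabilizer.* As $\rho\to\infty$, $\Phi_\varepsilon(\rho\Gamma)=\Phi_{\varepsilon/\rho}(\Gamma)$ converges uniformly to $\Phi_0(\Gamma)$. Fix a large $\rho$ and put $g=\rho\Gamma$ and $D=\Phi_\varepsilon(g)$. Both curves are Lipschitz. By (4.1), there are $\mu_1,C>0$ such that for $s<s'$,
$$\begin{aligned}\langle g(s)-g(s'),D(s)\rangle&\ge\mu_1(s'-s),\\ \langle g(s)-g(s'),D(s')\rangle&\ge\mu_1(s'-s)-C(s'-s)^2.\end{aligned}\tag{A.1}$$

*Part II: the objective.* Set $A=4C/\mu_1$ and
$$W(s)=-\int_0^se^{-Au}D(u)\,du,\qquad f(s)=\int_0^s\langle g(u),W'(u)\rangle\,du.$$
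For any $s,s'$,
$$\mathcal B:=f(s')-f(s)-\langle g(s),W(s')-W(s)\rangle=\int_s^{s'}\langle g(s)-g(u),D(u)\rangle e^{-Au}\,du.$$
If $s'<s$, apply the first line of (A.1). If $s'>s$, apply the second line together with
$$\int_0^hy^2e^{-Ay}\,dy\le\frac2A\int_0^hye^{-Ay}\,dy,$$
which follows by integration by parts. In both cases,
$$\mathcal B\ge\tfrac14\mu_1e^{-As_*}(s'-s)^2.$$
Adding this bound for both orders of $s,s'$ shows that $W$ is injective.

Now replace $(f,g)$ by $(f-\frac{\mu_2}2\|W\|^2,\ g-\mu_2W)$. This lowers $\mathcal B$ by $\frac{\mu_2}2\|W(s')-W(s)\|^2$. Since $W$ and $g$ are Lipschitz, the extension condition holds for small $\mu_2>0$ and large $L$. Extend the modified data and add back the quadratic.

The result is a strongly convex $F$ with $\nabla F(W(s))=g(s)$. The time change $\tau=\int_0^se^{-Au}du$ turns $W$ into a Muon flow $\bar W$ on some interval $[0,\tau_*]$.

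*Part III: the discrete run.* Constants here do not depend on $\eta$ or $t$. Since $\|g_k-g_t\|\le Lu_J\eta|t-k|$ and $M_0=0$, unrolling the momentum gives
$$N_t=(1-\theta\beta^t)g_t+O(\eta).\tag{A.2}$$
The map $\Phi_\varepsilon$ is bounded, and it is smooth away from zero. Hence $\|\Phi_\varepsilon(N)-\Phi_\varepsilon(G)\|\le C'\|N-G\|$ for every $N$ and every $G$ on the curve $g$.

For $t\eta\le\tau_*$, the error $\delta_t=\|W_t-\bar W((t-1)\eta)\|$ therefore satisfies
$$\delta_{t+1}\le(1+C''\eta)\delta_t+C''\eta(\beta^t+\eta),\qquad\delta_1=0.$$
Thus $\delta_t=O(\eta)$ up to $t(\eta)=\lfloor\tau_*/\eta\rfloor+1$, which gives the limiting ratio.

On this range $\|g_t\|$ is bounded away from zero. By (A.2) and (3.2), $\langle g_t,D_t\rangle$ is bounded below by a positive constant. Smoothness then gives $F(W_{t+1})<F(W_t)$ for small $\eta$. ∎

### A.2 A Spectral Loop That Gains Norm

Let $\varphi(v)=vQ(v^2)$, with $Q$ smooth and positive on $[0,1]$, and define
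$$\Delta(y)=\det\big[\,1,\ Q(y_i),\ y_iQ'(y_i)\,\big]_{i=1}^3.$$
Call $\varphi$ *admissible* if some unit vector $v^*\in(0,\infty)^3$ satisfies, with $y_i=(v_i^*)^2$,
$$v_1^*>v_2^*,\qquad\varphi(v_1^*)>\varphi(v_2^*),\qquad Q(y_1)\ne Q(y_2),\qquad\Delta(y)\ne0.$$

**Lemma A.1.** *Every $\varphi_J$ is admissible. Moreover, there is $\xi\in(0,1]$ such that, with $k_J=\lceil a^{2J}/\xi^2\rceil$, the functions $v\mapsto\varphi_J(v/\sqrt{k_J})$ converge uniformly on $[0,1]$ to an admissible function.*

*Proof.* Induction on $J$ shows that $\varphi_J(s)$ is a nonzero multiple of
$$s^{5^J}+5^{J-1}(b/c)s^{5^J-2}+\text{lower-order terms}.$$
Thus $Q$ has degree $r=(5^J-1)/2\ge2$, and $yQ'-rQ$ has degree exactly $r-1$.

Use $yQ'-rQ$ as the third column of $\Delta$, which does not change the determinant. The coefficient of $z^{2r-1}$ in $\Delta(1,z,-z)$ is then a nonzero multiple of $(-1)^{r-1}-(-1)^r\ne0$. So $\Delta$ is a nonzero polynomial on the plane $y_1+y_2+y_3=1$, as is $Q(y_1)-Q(y_2)$.

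The first two admissibility conditions hold near $v=(1,0,0)$. A generic nearby unit vector with positive entries therefore satisfies all four.

For the second claim, the Koenigs–Poincaré linearization theorem [Mil06, §8] gives an entire function $\Psi$ with $\Psi(0)=0$, $\Psi'(0)=1$ and $\Psi(az)=P(\Psi(z))$. Using its local inverse at zero,
$$\varphi_J(z/a^J)=\Psi\big(a^J\Psi^{-1}(z/a^J)\big)\longrightarrow\Psi(z)$$
locally uniformly. Hence $\Psi$ is odd and real on the real line, and the limit in the lemma is $\Psi(\xi v)$.

Comparing coefficients gives $\Psi(z)=z+b_*z^3+c_*z^5+\cdots$, where
$$b_*=\frac b{a^3-a}<0,\qquad c_*=\frac{c+3bb_*}{a^5-a}>0.$$
For small $\xi$, the function $\Psi(\xi v)$ is strictly increasing on $[0,1]$, and its $Q$ is positive and strictly decreasing. Also
$$\Delta(y)=\xi^8b_*c_*\det[1,y_i,y_i^2]+O(\xi^{10}).$$
Fix a unit vector with $v_1^*>v_2^*>v_3^*>0$ and take $\xi$ small. ∎

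For $w\in(0,1)$ and $x\in\mathbb R^3$, let $S(x)$ be the symmetric $2\times2$ matrix with entries
$$S_{11}=wx_1-(1-w)x_2,\qquad S_{12}=\sqrt{w(1-w)}\,(x_1+x_2),\qquad S_{22}=(1-w)x_1-wx_2.$$
Its eigenvalues are $x_1$ and $-x_2$. The eigenvectors $(\sqrt w,\sqrt{1-w})$ and $(-\sqrt{1-w},\sqrt w)$ do not depend on $x$. For $x,z\in\mathbb R^3$, put
$$B_0=S_{11}(x)S_{11}(z),\qquad B_1=2S_{12}(x)S_{12}(z),\qquad B_2=S_{22}(x)S_{22}(z)+x_3z_3.$$
Then $B_0+B_1+B_2=\langle x,z\rangle$.

**Lemma A.2.** *Let $\varphi$ be admissible. There are $w\in(0,1)$, $\delta\in(0,\frac12]$, constants $\lambda,h,\mu_0>0$, and a smooth curve $x:\mathbb R\to(0,\infty)^3$ with $x(s+1)=e^\lambda x(s)$, such that $z_i(s)=\varphi(x_i(s)/\|x(s)\|)$ satisfies:*

1. *$\langle x(s)-x(s'),z(s)\rangle\ge\mu_0\|x(s)\|(s'-s)$ whenever $0<s'-s\le h$.*
2. *At every pair $(x(s'),z(s))$, we have $B_1,B_2>0$ and $B_0+\delta(B_1+B_2)<0$.*

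*The same curve and constants work for every function sufficiently close to $\varphi$ in the uniform norm on $[0,1]$.*

*Proof.* We apply $\varphi$ to vectors entrywise. The ratios $v_1^*/v_2^*$ and $\varphi(v_1^*)/\varphi(v_2^*)$ are distinct and exceed one. Choose $(1-w)/w$ strictly between them.

Then $S_{11}(v^*)$ and $S_{11}(\varphi(v^*))$ have opposite signs, while $S_{12}$ and $S_{22}$ are positive at both points. So $B_0<0<B_1,B_2$ at $(v',\varphi(v))$ for all $v,v'$ in a compact spherical neighborhood $\mathcal U$ of $v^*$. By compactness and homogeneity in $x$, property 2 holds for some $\delta$ whenever $x/\|x\|$ stays in $\mathcal U$.

Define
$$\Pi(v)=\sum_i\int_0^{v_i}\varphi(u)\,du,\qquad E(v)=\sum_iv_i\varphi(v_i)>0.$$
The gradients of $\|v\|^2/2$, $\Pi$ and $E$ have determinant $2v_1v_2v_3\Delta$, which is nonzero at $v^*$. Thus $(\Pi,E)$ are local coordinates on the sphere.

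By Green's formula, the integral of $d\Pi/E$ around a small coordinate circle in $\mathcal U$ is $\pm\iint E^{-2}\,d\Pi\,dE\ne0$. Parametrize this circle by a smooth 1-periodic $v(s)$, oriented so that the integral equals $-2\lambda<0$. Set
$$x(s)=e^{\varrho(s)}v(s),\qquad\varrho'=-\frac{(\Pi\circ v)'}{E(v)}-\lambda,\qquad\varrho(0)=0.$$
Then $\varrho(s+1)=\varrho(s)+\lambda$, and
$$\langle x',z\rangle=e^\varrho\big(E(v)\varrho'+(\Pi\circ v)'\big)=-\lambda\|x\|E(v)<0.$$
Taylor's formula and periodicity give property 1 for small $h$.

Finally, the vectors $(x(s)-x(s'))/(\|x(s)\|(s'-s))$ are bounded for $0<s'-s\le h$. After halving $\mu_0$, property 1 therefore survives small uniform changes of $z$. So does property 2, which after normalization consists of strict inequalities on a compact set. ∎

### A.3 A Long Curve of Nearly Orthogonal Frames

A *frame* is a matrix with orthonormal columns.

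**Lemma A.3.** *Let $0<\delta\le\frac12$ and $h>0$, and let $k,n'$ be integers with $1\le k\le\delta^2n'/16$. There is a Lipschitz curve of frames $U:[0,s_*]\to\mathbb R^{2n'\times k}$ such that*
$$s_*\ge\frac h2\Big(\frac12e^{\delta^2kn'/32}-1\Big),\qquad\|U(s)^\top U(s')\|\le\delta\sqrt k\quad\text{when }s'-s>h.$$

*Proof.* We first choose $n'\times k$ frames greedily. Let $\Xi$ be a standard Gaussian $n'\times k$ matrix. By [DS01, Theorem II.13],
$$\Pr\big(\sigma_{\min}(\Xi)<\sqrt{n'}-\sqrt k-u\big)\le e^{-u^2/2}.$$
Since $n'\ge64k$, we have $\sigma_{\min}(\Xi)\ge\sqrt{n'}/2$ with probability at least $1/2$.

For each frame $V$ already chosen, $\|V^\top\Xi\|^2$ is chi-squared with $k^2$ degrees of freedom. Its exponential moment at $1/4$ gives
$$\Pr\big(\|V^\top\Xi\|^2>\delta^2kn'/4\big)\le2^{k^2/2}e^{-\delta^2kn'/16}\le e^{-\delta^2kn'/32}.$$
Suppose fewer than $\frac12e^{\delta^2kn'/32}$ frames have been chosen. Then some $\Xi$ avoids all these failure events. The frame $V'=\Xi(\Xi^\top\Xi)^{-1/2}$ satisfies $\|V^\top V'\|\le\delta\sqrt k$ for every earlier $V$, and we add it to the list.

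Embed the resulting frames $V_0,V_1,\dots$ in $\mathbb R^{2n'\times k}$, using the upper rows for even indices and the lower rows for odd ones. On $[jh/2,(j+1)h/2]$, set
$$U=(\cos\vartheta)V_j+(\sin\vartheta)V_{j+1},$$
with $\vartheta$ increasing linearly from $0$ to $\pi/2$. This is a frame.

If $s'-s>h$, then $U(s)$ and $U(s')$ use disjoint pairs of indices. Only indices of equal parity contribute to $U(s)^\top U(s')$. By Cauchy–Schwarz, the two corresponding coefficients sum to at most one. ∎

### A.4 Proof of Theorem 4.1

*Part I: choice of multiplicity.* By Lemmas A.1 and A.2, there is an absolute $J_0$ such that one curve $x$ and one set of constants work for all the functions $\varphi_J(\cdot/\sqrt{k_J})$ with $J\ge J_0$. For these depths take $k=k_J$. For each $J<J_0$, take $k=1$ and apply Lemma A.2 to $\varphi_J$.

In all cases $z_i=\varphi_J\big(x_i/(\sqrt k\|x\|)\big)$. Only finitely many sets of constants occur, and $k/a^{2J}$ lies between positive absolute constants.

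Put $n'=\lfloor n/5\rfloor$. If $C_0$ is large, Lemma A.3 applies and $k+4n'\le n$.

*Part II: the curve.* For a frame $U\in\mathbb R^{2n'\times k}$, define
$$\mathcal G(x,U)=\begin{pmatrix}S_{11}(x)I_k&S_{12}(x)U^\top&0\\S_{12}(x)U&S_{22}(x)UU^\top&0\\0&0&x_3UU^\top\end{pmatrix}.$$
Its nonzero eigenvalues are $x_1,-x_2,x_3$, each of multiplicity $k$, with eigenvectors independent of $x$.

Let $\Gamma(s)=\mathcal G(x(s),U(s))$, padded with zeros to size $m\times n$. Then $\|\Gamma\|=\sqrt k\|x\|$. Since $\varphi_J$ is odd,
$$\Phi_0(\Gamma(s))=\mathcal G(z(s),U(s)).$$
Taking inner products block by block gives
$$\langle\Gamma(s'),\Phi_0(\Gamma(s))\rangle=k\,(B_0+B_1\rho_1+B_2\rho_2).\tag{A.3}$$
Here the $B_i$ are evaluated at $(x(s'),z(s))$, and
$$\rho_1=\tfrac1k\operatorname{tr}\big(U(s)^\top U(s')\big),\qquad\rho_2=\tfrac1k\|U(s)^\top U(s')\|^2,\qquad|\rho_1|\le\sqrt{\rho_2}\le1.$$

We check (4.1) in two ranges.

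- If $0<s'-s\le h$, then (A.3) is at most $k\langle x(s'),z(s)\rangle$, because $B_1,B_2>0$. At $s'=s$ it equals $k\langle x(s),z(s)\rangle$. By property 1, the left side of (4.1) is at least $k\mu_0\|x(s)\|(s'-s)$.
- If $s'-s>h$, then $\rho_1,\rho_2\le\delta$, so (A.3) is negative by property 2. The left side of (4.1) is then at least $\ell_J\|\Gamma(s)\|$.

The parameter interval is compact, so (4.1) holds for some $\mu>0$.

Furthermore, $\|\Gamma(s_*)\|/\|\Gamma(0)\|\ge C^{-1}e^{\lambda s_*}$ for an absolute $C$. By the bound on $s_*$, this exceeds $2\exp(\exp(c_0a^{2J}n))$ when $c_0$ is small and $C_0$ is large. Lemma 4.3 completes the first claim.

*Part III: three columns.* Apply Lemma A.2 to $\varphi_J$. Let the unit vector $U(s)$ visit the standard basis of $\mathbb R^{\lfloor m/3\rfloor}$ along quarter circles, spending time $h/2$ on each. Set $\Gamma=\operatorname{diag}(x)\otimes U$, padded with zero rows. Then
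$$\langle\Gamma(s'),\Phi_0(\Gamma(s))\rangle=\langle x(s'),z(s)\rangle\,\langle U(s'),U(s)\rangle.$$
The first factor is positive. The second is at most one and vanishes for $s'-s>h$. Hence (4.1) follows as in Part II. Now $s_*=(\lfloor m/3\rfloor-1)h/2$, and Lemma 4.3 gives the factor $e^{c_Jm}$. ∎

### A.5 Proof of Proposition 4.2

Let $x_1\ge x_2\ge0$ be the squared singular values of $g$, with $x_2=0$ if $n=1$. They are locally Lipschitz in time. Write $\varphi_J(v)=vQ(v^2)$ and
$$q_i=Q\big(x_i/(\|g\|+\varepsilon)^2\big)\in[\ell_J,u_J].$$
Differentiating $\operatorname{tr}(g^\top g)^{j+1}$ gives $\langle\dot g,g(g^\top g)^j\rangle=\frac12\sum_ix_i^j\dot x_i$. Thus (3.3) becomes $q_1\dot x_1+q_2\dot x_2\le0$ almost everywhere.

Put $x_{1,2}=e^\varrho(1\pm y)/2$ with $y\in[0,1]$. The inequality reads
$$\dot\varrho\le f(\varrho,y)\,\dot y,\qquad f=\frac{\omega}{1-\omega y},\qquad\omega=\frac{q_2-q_1}{q_1+q_2}.$$
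Here $|\omega|\le\omega_0:=(1-\chi)/(1+\chi)$, so $f$ is smooth and bounded on $\mathbb R\times[0,1]$.

Let $\mathcal S(\varrho,y)$ be the value at $y=0$ of the solution of $d\varrho/dy=f$ through $(\varrho,y)$. Then $\partial_\varrho\mathcal S>0$ and $\partial_y\mathcal S=-f\,\partial_\varrho\mathcal S$. Hence $\mathcal S$ is nonincreasing along the flow.

Integrating $-\omega_0/(1+\omega_0y)\le f\le\omega_0/(1-\omega_0y)$ gives
$$-\log(1+\omega_0)\le\varrho-\mathcal S\le-\log(1-\omega_0).$$
So $\|g\|^2=e^\varrho$ can grow by at most the factor $(1+\omega_0)/(1-\omega_0)=1/\chi$. ∎

## Appendix B. Proofs for Section 5: Peak Heights

### B.1 Proof of Lemma 5.3

Suppose such points exist. The vectors $y_j=(X_j-Z)/\Lambda_j$ lie in the unit ball. For $i<j$, the point $Y=Z+\Lambda_jy_i$ lies on the segment from $Z$ to $X_i$. Convexity gives
$$F(Y)-F(Z)\le\frac{\Lambda_j}{\Lambda_i}\big(F(X_i)-F(Z)\big)\le\gamma_i\Lambda_j.$$
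The tangent inequality at $X_j$ gives
$$F(Y)-F(Z)\ge\frac\chi{12}\gamma_j\Lambda_j-\gamma_j\Lambda_j\|y_i-y_j\|.$$
Therefore $\|y_i-y_j\|\ge\chi/12-1/K=\chi/24$. The open balls of radius $\chi/48$ about the $y_j$ are disjoint. Comparing volumes yields $H\le(1+48/\chi)^d$, a contradiction. ∎

### B.2 Proof of Theorem 5.1

*Part I: descent per unit length.* Put $\alpha=1-\beta$ and $h_k=\|g_k\|+\|e_k\|$. The step-size condition is $L\eta\le\kappa\alpha/4$. We use the potential of [LT26],
$$V_k=F(W_k)+\lambda\|e_k\|^2,\qquad\lambda=\frac{2\eta}{\kappa\alpha}\le\frac1{2L}.$$
Smoothness and the recursion $e_{k+1}=\beta(e_k+g_k-g_{k+1})$ give
$$F(W_{k+1})-F(W_k)\le-\eta\langle N_k,D_k\rangle+\eta\|e_k\|\|D_k\|+\frac{\eta\kappa}8\|D_k\|^2,$$
$$\|e_{k+1}\|^2\le\beta\|e_k\|^2+\frac{L^2\eta^2}{\alpha}\|D_k\|^2.$$
Consequently,
$$\begin{aligned}\frac{V_k-V_{k+1}}\eta&\ge\langle N_k,D_k\rangle-\|e_k\|\|D_k\|-\frac\kappa4\|D_k\|^2+\frac2\kappa\|e_k\|^2\\&\ge\frac14\langle N_k,D_k\rangle+\|e_k\|\|D_k\|.\end{aligned}$$
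The last step uses $\langle N_k,D_k\rangle\ge\kappa\|D_k\|^2$ and $\frac\kappa2\|D_k\|^2+\frac2\kappa\|e_k\|^2\ge2\|e_k\|\|D_k\|$.

By (3.2) and $\|N_k\|\ge\|g_k\|-\|e_k\|$, we obtain
$$V_k-V_{k+1}\ge\frac\chi4\,h_k\|W_{k+1}-W_k\|.\tag{B.1}$$
Also $\|g_{k+1}-g_k\|\le L\eta\|N_k\|/\kappa\le h_k/4$, so $h_{k+1}\le\frac32h_k$.

*Part II: last visits.* If $h_s=0$, all later $h_k$ vanish. Otherwise, suppose that $\|g_t\|>K^Hh_s$. For $1\le j\le H$, put $\gamma_j=K^{j-1}h_s$. Let $s_j$ be the last index in $[s,t]$ with $h_{s_j}\le\gamma_j$, and let $\Lambda_j$ be the path length from $s_j$ to $t$.

The $\Lambda_j$ are nonincreasing, and $h_k\ge\frac23\gamma_j$ on $[s_j,t]$. Smoothness gives $L\Lambda_j\ge\|g_t\|-\gamma_j\ge(K-1)\gamma_j$. Summing (B.1),
$$F(W_{s_j})-F(W_t)\ge\frac\chi6\gamma_j\Lambda_j-\frac{\gamma_j^2}{2L}\ge\frac\chi{12}\gamma_j\Lambda_j.$$
Thus $X_j=W_{s_j}$ and $Z=W_t$ satisfy (5.1), contrary to Lemma 5.3. ∎

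## Appendix C. Proofs for Section 6: Pointwise Rates

### C.1 The Deterministic Regime

Theorem 5.1 and square-summability give
$$\frac t2\|g_t\|^2\le K^{2H}\sum_{t/2\le s\le t}\big(\|g_s\|+\|e_s\|\big)^2\longrightarrow0.$$

### C.2 Counting Badly Tracked Steps

Work in regime (S) and fix $\delta>0$. For an integer $T$, set
$$\gamma=\delta T^{-\nu},\qquad\omega=\frac{\gamma}{\gamma+\varepsilon}.$$
Call $k\in[T,2T]$ *bad* if $\|r_k\|>\chi\gamma/16$, and *good* otherwise.

**Lemma C.1.** *There are deterministic numbers $o_T\to0$ such that, almost surely for all large $T$, every integer interval $I\subset[T,2T]$ contains at most $o_T(\omega|I|+\gamma T^p)$ bad indices.*

*Proof.* The momentum expansion in [LT26, Lemma C.4 and the proof of Lemma C.5] gives
$$r_k=b_k+\sum_{i\le k}w_{i,k}\zeta_i,$$
where $\|b_k\|=O(k^{q-p})$ with a deterministic constant. The weights are
$$w_{i,k}=\theta_k(1-\beta_i)\prod_{j=i+1}^k\beta_j+(1-\theta_k)\mathbf 1_{\{i=k\}}.$$
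They satisfy $\sum_iw_{i,k}^2=O(k^{-q})$, and $w_{i,k}\le e^{-\alpha_0k^{-q}(k-i)}$ for $i<k$.

Since $\nu\le1-p<p-q$, we have $\|b_k\|=o(\gamma)$, and we may choose $q'\in(q,p-\nu)$. Put $\tau=\lceil T^{q'}\rceil$.

By Chebyshev's inequality and Borel–Cantelli, $\|\zeta_i\|=O(i)$ almost surely. The terms with $i\le k-\tau$ therefore contribute $o(\gamma)$, uniformly in $k\in[T,2T]$. So for large $T$, every bad $k$ has $Y_k=1$, where
$$Y_k=\mathbf 1\Big\{\Big\|\sum_{k-\tau<i\le k}w_{i,k}\zeta_i\Big\|>\chi\gamma/32\Big\}.$$

Conditional orthogonality of the noise gives
$$\mathbb E[Y_k\mid\mathcal F_{k-\tau}]\le\pi_T:=CT^{-q}\gamma^{-2}.$$
Moreover $\pi_T=o(\omega)$. This uses $q>2\nu$ when $\varepsilon=0$, and $q>3\nu$ when $\varepsilon>0$.

Let $\mathcal P\subset[T,2T]$ be an arithmetic progression with spacing $\tau$. Successive conditioning gives $\mathbb E\exp(\sum_{k\in\mathcal P}Y_k)\le e^{2\pi_T|\mathcal P|}$, so
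$$\Pr\Big(\sum_{k\in\mathcal P}Y_k>2\pi_T|\mathcal P|+5\log T\Big)\le T^{-5}.$$
There are at most $(T+1)^2$ such progressions. By Borel–Cantelli, none violates this bound once $T$ is large.

Splitting $I$ into residue classes modulo $\tau$ bounds its number of bad indices by $2\pi_T|I|+5\tau\log T$. Finally, $\tau\log T=o(\gamma T^p)$. ∎

### C.3 Proof of Theorem 6.1 in the Stochastic Regime

We claim that, almost surely for all large $T$,
$$T\le s\le t\le2T,\quad\|g_s\|\le\gamma\quad\Longrightarrow\quad\|g_t\|\le K^H\gamma.\tag{C.1}$$
Suppose this fails, and take $t$ to be the first index after $s$ with $\|g_t\|>K^H\gamma$. For $1\le j\le H$, put $\gamma_j=K^{j-1}\gamma$, and let $s_j$ be the last index in $[s,t]$ with $\|g_{s_j}\|\le\gamma_j$. Write
$$l_k=\|W_{k+1}-W_k\|,\qquad\Lambda_j=\sum_{s_j\le k<t}l_k.$$
Since $l_k\le u_J\eta_T=o(\gamma)$, for large $T$ we have
$$\gamma_j/2\le\|g_k\|\le K^H\gamma\quad(s_j\le k<t),\qquad L\Lambda_j\ge\gamma.$$

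At a good index in this range, (3.2) gives
$$\langle g_k,D_k\rangle\ge\big(\chi\|g_k\|-2\|r_k\|\big)\|D_k\|\ge\tfrac38\chi\gamma_j\|D_k\|.$$
By smoothness, this step lowers $F$ by at least $\frac\chi4\gamma_jl_k$. Also $\|N_k\|\ge\gamma/4$, so $l_k\ge\ell_J\eta_{2T}\,\omega/4$. A bad step raises $F$ by at most $2K^H\gamma\,l_k$.

Let $n_{\rm g}$ and $n_{\rm b}$ count the good and bad indices in $[s_j,t)$. Since $\omega\le1$, Lemma C.1 gives $n_{\rm b}\le2o_T(\omega n_{\rm g}+\gamma T^p)$ for large $T$. The total length $\Lambda_j^{\rm b}$ of the bad steps therefore satisfies
$$\Lambda_j^{\rm b}\le u_J\eta_Tn_{\rm b}\le Co_T(\Lambda_j+\gamma)\le C'o_T\Lambda_j,$$
with constants independent of $s,t,j,T$. Hence, for large $T$,
$$F(W_{s_j})-F(W_t)\ge\frac\chi4\gamma_j(\Lambda_j-\Lambda_j^{\rm b})-2K^H\gamma\Lambda_j^{\rm b}\ge\frac\chi{12}\gamma_j\Lambda_j.$$
This contradicts Lemma 5.3 and proves (C.1).

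Now take $T=\lceil t/2\rceil$. For every large $t$, the density-one rate quoted in Section 3.1 provides $s\in[T,t]$ with $\|g_s\|\le\delta s^{-\nu}\le\gamma$. By (C.1),
$$\limsup_{t\to\infty}t^\nu\|g_t\|\le2^\nu K^H\delta\qquad\text{almost surely.}$$
Letting $\delta\downarrow0$ along a sequence completes the proof. ∎

## References

- [AM17] D. Azagra and C. Mudarra. An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. *J. Math. Anal. Appl.* 446, 2017.
- [BP22] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* 195, 2022.
- [Car09] C. Carathéodory. Untersuchungen über die Grundlagen der Thermodynamik. *Math. Ann.* 67, 1909.
- [CLL25] L. Chen, J. Li, and Q. Liu. Muon optimizes under spectral norm constraints. arXiv:2506.15054, 2025.
- [DDJ26] T. Do, S. Dereich, and A. Jentzen. On MUON optimization: From non-convergence to an error analysis with Polar Express and the Newton–Schulz polynomial from implementations. arXiv:2608.04607, 2026.
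- [DS01] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
- [GMB26] A. Gonon, A.-A. Muşat, and N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.
- [JGM26] P. Jawanpuria, B. Garai, and B. Mishra. Constant step sizes for Muon-type spectral optimizers on strongly convex quadratics. arXiv:2610.27747, 2026.
- [JJB+24] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Technical note, 2024.
- [LT26] P. Li and V. Y. F. Tan. Last-iterate stationarity of Muon with finitely many Newton–Schulz iterations. arXiv:2610.34158, 2026.
- [LTs26] M. Li and T. Tsuchiya. Muon with finite Newton–Schulz: The smoothing benefit in nonsmooth nonconvex optimization. arXiv:2608.26288, 2026.
- [Mil06] J. Milnor. *Dynamics in One Complex Variable*, 3rd ed. Princeton University Press, 2006.
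- [MMS26] A. Mustafi, S. Mukherjee, and B. K. Sriperumbudur. Move on Muon: A Hamiltonian probability gradient flow perspective of Muon optimizer. arXiv:2605.23871, 2026.
- [MP91] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38, 1991.
- [PKC+26] T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, and R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.
- [Sam50] P. A. Samuelson. The problem of integrability in utility theory. *Economica* 17, 1950.
- [THG17] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.
- [VG26] P. Vernimmen and F. Glineur. Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization. arXiv:2609.05710, 2026.
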